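# One Block at a Time: A Simple Proof of the Query and Symbol Lower Bounds for $L^{\#}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kruger proved lower bounds on the number of output queries and input symbols that strategic $L^\#$ uses when counterexamples are long. We give a simpler proof of both bounds. The target machine is a cycle with a sink, and the teacher uses only two counterexamples. One invariant shows that the learner analyses the second counterexample again for each state that is still missing. The bounds then follow by counting. The proof also removes the arithmetic restrictions on the parameters in the original construction.

## 1 Introduction

An active learning algorithm builds a model of a black-box system by experimenting with it. In Angluin's framework [1], adapted to Mealy machines, the learner can question a teacher in two ways.

**Output queries.** The learner submits an input word and receives the resulting outputs.

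**Equivalence queries.** The learner submits a hypothesis, which the teacher accepts or refutes with a counterexample.

Let $n$ be the number of states, $k$ the number of inputs and $m$ the length of the longest counterexample. Strategic $L^\#$ [7] uses $\mathcal O(kn^2+n\log m)$ output queries and, if $n\in\mathcal O(m)$, $\mathcal O(kmn^2+nm\log m)$ input symbols. The main result of Kruger's thesis [3, Theorems 5.2 and 5.3] is a pair of corresponding lower bounds. For some constant $c_0>0$ and all $k\ge6$, the worst-case numbers of output queries, equivalence queries and input symbols of strategic $L^\#$ satisfy

$$\#outp\ \ge\ c_0(k-2)n^2+\log\Big(\frac mn-1\Big)\cdot\#equiv,\tag{1}$$

$$\#inp\_symb\ \ge\ c_0\Big(\frac1{32}(k-2)(m-1)n^2+m\log\Big(\frac mn-1\Big)\cdot\#equiv\Big).\tag{2}$$

The original proof joins two binary trees and splits the alphabet into two paired halves. Its teacher supplies $(n+1)/4$ counterexamples, each with its own padding string, and the analysis follows the branches taken by the learner's binary searches.

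Our starting point is that there is no need to force many equivalence queries. Since $\#equiv\le n-1$, it suffices to force $n-1$ *binary searches*, and one counterexample can cause many of them. Consider a machine that counts $a$'s modulo $n-1$, ignores $x$, and reports on input $b$ whether the count is zero. A first counterexample reveals that $b$ leads to a sink. The teacher then supplies

$$x^ta\;x^ta\;\cdots\;x^ta\;b,\qquad t\approx m/n.$$

Each binary search can remove only one more block $x^t$. The next block makes the next search long, and the remaining blocks keep the queries long. We never need to know which branches the searches take.

**Related work.** Two ingredients come from [3]: inflating counterexamples with self-loops, and using a sink that can only be recognised by excluding every other state. The machine is a cyclic relative of Moore's combination lock [5]. Binary search on counterexamples is due to Rivest and Schapire [6], and the reuse of old counterexamples is built into $L^\#$ [7].

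The thesis also adapts the algorithm-independent bound of Balcázar et al. [2] to Mealy machines. That separate result does not involve $m$, and we do not treat it. Kruger, Garhewal and Vaandrager [4] improve the bound of [2] and simplify its proof. They also show that $L^\#$ can need $n-1$ equivalence queries, and they give lower bounds on its output queries. Our account of [4] rests on its abstract, which announces no symbol bound. We use no result from [2], [3] or [4].

**Approach.** We recall the algorithm in Section 2. We then give the construction and its invariant (Section 3.1) and deduce (1) (Section 3.2) and (2) (Section 3.3). Appendix A covers the boundary cases: $m<2n$ for both bounds, and $n\le3$ for (2).

## 2 Preliminaries

The definitions are those of [7], with tree nodes identified with their access words. Logarithms have base 2.

### 2.1 Mealy Machines, Observation Trees and Apartness

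A Mealy machine has finitely many states, one of them initial. To each state and each input in $I$ it assigns a next state and an output. We write $s(u)$ for the state that the target machine reaches on the word $u$.

**Definition 2.1.** The *observation tree* $\mathcal T$ is the set of all prefixes of the output queries and counterexamples so far, labelled with their outputs. Initially $\mathcal T=\{\varepsilon\}$. Nodes $u,v\in\mathcal T$ are *apart*, written $u\mathbin\#v$, if there is a word $w$ with $uw,vw\in\mathcal T$ on which $s(u)$ and $s(v)$ give different outputs. Such a word $w$ is a *witness*.

In particular, nodes with the same state are never apart.

### 2.2 The Strategic $L^\#$ Algorithm

The learner keeps a prefix-closed *basis* $S\subseteq\mathcal T$ of pairwise apart nodes, initially $\{\varepsilon\}$. The *frontier* is $F=(SI\cap\mathcal T)\setminus S$. Since $|S|\le n$, words in $S\cup F$ have length at most $n$. The *candidates* of a frontier node are the basis nodes from which it is not apart. A frontier node without candidates is *isolated*.

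The first three rules below may be applied in any order.

- **(R1)** Move an isolated node into $S$.
- **(R2)** Query a word in $SI\setminus\mathcal T$.
- **(R3)** If $f\in F$ has two candidates $p\ne q$, query $fw$ for a witness $w$ of $p\mathbin\#q$.
- **(R4)** If no other rule applies, form the hypothesis $\mathcal H$ with state set $S$ by redirecting each transition into $F$ to the unique candidate of its endpoint. Write $[u]$ for the state that $\mathcal H$ reaches on $u$, and call $\sigma\in\mathcal T$ a *conflict* if $\sigma\mathbin\#[\sigma]$. If $\mathcal H$ disagrees with $\mathcal T$, run a search from a conflict. Otherwise ask an equivalence query. Stop if it succeeds. If it fails, add the counterexample to $\mathcal T$ and run a search from its shortest prefix that is a conflict.

A *search* (ProcCounterEx in [7]) from $\sigma$ repeats the following steps while $\sigma\notin S\cup F$.

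1. Let $\rho$ be the prefix of $\sigma$ in $F$. Split $\sigma=\sigma_1\sigma_2$ with $|\sigma_1|=\lfloor(|\rho|+|\sigma|)/2\rfloor$.
2. Choose a witness $\eta$ of $\sigma\mathbin\#[\sigma]$ and query $[\sigma_1]\sigma_2\eta$.
3. Replace $\sigma$ by $\sigma_1$ if $\sigma_1$ is now a conflict, and by $[\sigma_1]\sigma_2$ otherwise.

The word $\sigma$ remains a conflict: in the second case, $[\sigma_1]\sigma_2$ responds to $\eta$ as $\sigma$ does, and it reaches the same state of $\mathcal H$. The only results we import are that every search terminates and that the algorithm terminates [7, Lemma 3.11, Theorems 3.8 and 3.9].

No basis node is a conflict, so a search ends at a frontier node. This node has lost its only candidate. Rule (R1) is then the only applicable rule, and the basis grows. Hence

$$\#equiv\le n-1.\tag{3}$$

Here $\#equiv$ counts the equivalence queries that return a counterexample, as in the proofs of [3]. Every output query in the description above is counted. Worst cases range over targets, teachers and executions. We assume $n\ge2$, since otherwise no counterexample occurs, and $m>n$, since otherwise (1) and (2) are undefined.

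## 3 Lower Bound Proofs

We first describe how the basis grows for one target and one teacher, and then count queries and symbols. Outside Appendix A we assume $m\ge2n$ and put $t=\lfloor m/n\rfloor-1\ge1$.

### 3.1 Generating Long Counterexamples

Let $I=\{a,x\}\cup B$ with $|B|=k-2$, and fix $b\in B$. The target has states $0,\dots,n-2$ and a sink $\bot$, and it starts in state $0$. Its transitions are

$$i\xrightarrow{\ a\ }(i+1)\bmod(n-1),\qquad i\xrightarrow{\ x\ }i,\qquad i\xrightarrow{\ y\ }\bot\quad(y\in B),$$

and $\bot$ loops on every input. A letter of $B$ read in state $0$ gives output $1$. All other outputs are $0$.

A *key* for a state is a word whose last output, read from that state, is $1$. The sink has no keys. The keys for state $i$ are the words $uy$ with $u\in\{a,x\}^*$ and $y\in B$ in which the number of $a$'s is $-i$ modulo $n-1$. Two facts follow at once.

- **(K1)** A word has at most one prefix that is a key, and each key belongs to just one state.
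- **(K2)** A witness of $u\mathbin\#v$ starts with a key for $s(u)$ or for $s(v)$.

We call a key for state $0$ a *hit*. For nonempty $w$, the word $uw$ is a hit exactly when $w$ is a key for $s(u)$.

The teacher answers the first equivalence query with $bx^{m-2}b$. It answers any later incorrect hypothesis with the hit

$$z=(x^ta)^{n-1}b,$$

whose length is at most $n(t+1)\le m$. The next two lemmas show that these answers are valid and that the basis runs through the sets

$$S_j=\{b,\varepsilon,a,\dots,a^j\},\qquad j=0,\dots,n-2.$$

**Definition 3.1.** The tree is *$j$-padded* if, in every hit in $\mathcal T$, each occurrence of $a$ after the first $j$ is directly preceded by $x^t$.

**Lemma 3.2.** *The first search starts from a conflict of length $m-1$, and its queries contain no $a$. The basis then becomes $S_0$, and the tree is $0$-padded.*

*Proof.* The learner queries the $k$ single letters and proposes a one-state hypothesis. This hypothesis outputs $1$ on every $b$, so $bx^{m-2}b$ refutes it. The only hits in $\mathcal T$ are now the letters of $B$. By (K2), the shortest conflict is therefore $bx^{m-2}$.

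Since $[\sigma_1]=\varepsilon$, each query of the search is a suffix of a word in $\mathcal T$. Thus all words of length at least two in $\mathcal T$ stay in $\{b,x\}^*$, and no hit contains an $a$. The node $x$ has state $0$, and the frontier nodes other than $x$ and $b$ are leaves. So the only node that the search can isolate is $b$. ∎

**Lemma 3.3.** *Let $0\le j\le n-3$, and suppose that the basis is $S_j$ and the tree is $j$-padded.*

1. *Both properties persist until the next application of (R4).*
2. *That application runs a search from a conflict of length at least $t+1$. At each step, $\sigma\eta$ starts with a hit containing an $a$, and the query starts with $b$ or with a hit.*
3. *The tree is $(j+1)$-padded throughout the search, and the basis then becomes $S_{j+1}$.*

*Proof.* The frontier nodes are of three kinds: nodes $a^ix$ with $i\le j$, nodes with state $\bot$, and $a^{j+1}$. Only $a^{j+1}$ has a state that no basis node has.

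(1) While the tree is $j$-padded, no hit in it starts with $a^{j+1}$. By (K2), this node is not apart from $b$. Hence no node is isolated, and (R1) does not apply.

A hit added by (R2) contains at most $j$ letters $a$, so it respects the padding. Suppose that a query $fw$ of (R3) adds a hit $fw'$, where $w'$ is a prefix of $w$. By (K1) and (K2), there is a basis node $p$ with $s(p)=s(f)$ and $pw'\in\mathcal T$. Their common state has a key, so $p=a^i$ and $f=a^ix$ for some $i$. The new hit is thus an old hit with one $x$ inserted, and the tree remains $j$-padded.

(2) At (R4), the candidate of $a^{j+1}$ is $b$. The candidate of every other frontier node is the basis node with the same state. Therefore

$$[u]=\begin{cases}a^i&\text{if }u\in\{a,x\}^*\text{ contains exactly }i\le j\text{ letters }a,\\ b&\text{otherwise.}\end{cases}$$

This hypothesis gives last output $0$ on $z$. So the teacher can return $z$ if it is asked, and the tree stays $j$-padded. Whether or not the teacher is asked, a search follows.

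Every conflict satisfies $s(\sigma)\ne s([\sigma])$. It therefore lies in $\{a,x\}^*$, contains more than $j$ letters $a$, and has $[\sigma]=b$. By (K2), $\sigma\eta$ starts with a hit in $\mathcal T$ that extends $\sigma$. The tree is $j$-padded when the search begins, so the initial conflict contains $x^ta$.

A query $[\sigma_1]\sigma_2\eta$ with $[\sigma_1]=b$ starts with $b$ and adds no hit. Every other query arises from $\sigma\eta$ by deleting some $x$'s *before its $(j+1)$-th $a$*, so it starts with a hit.

(3) These deletions leave the blocks in front of all later $a$'s intact. Hence the tree stays $(j+1)$-padded. The only node that the search can isolate is $a^{j+1}$, and (R1) moves it into the basis. ∎

By induction, every execution performs $n-1$ searches and applies (R4) with each of the bases $S_0,\dots,S_{n-2}$. The last basis has a node for every state, so the last hypothesis is correct. The teacher returns $z$ at most once, because every later incorrect hypothesis already disagrees with the tree.

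### 3.2 A Lower Bound on the Query Complexity of $L^\#$

We count separately the queries spent on searches and those spent on identifying the frontier.

**Lemma 3.4.** *A search from $\sigma$ makes at least $\log\frac{|\sigma|+n}{2n}$ queries. At each step, the query has length at least $(|\sigma\eta|-n)/2$ for the current $\sigma$ and $\eta$.*

*Proof.* Since $1\le|\rho|\le n$, both $\sigma_1$ and $\sigma_2$ have length at least $(|\sigma|-n)/2$. This gives the second claim. It also shows that $|\sigma|+n$ keeps at least half its value in each step. Its final value is at most $2n$. ∎

Each of our searches starts with $|\sigma|+n\ge t+2>m/n$. It therefore makes at least

$$\log(m/n)-\log(2n)\ \ge\ \log(m/n)-n\tag{4}$$

queries.

**Lemma 3.5.** *Suppose that (R4) is applied with basis $S_j$. For all $1\le i\le j$, $y\in B$ and $0\le h\le j$, there is a key $w$ for state $h$ with $a^hw\in\mathcal T$ and $a^iyw\in\mathcal T$. No word has two of these $(k-2)j(j+1)$ words $a^iyw$ as prefixes.*

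*Proof.* The frontier node $a^iy$ has state $\bot$, so its unique candidate is $b$. It is therefore apart from $a^h$, and (K2) supplies $w$. The word $a^iyw$ determines $i$, $y$ and, by (K1), $h$. It ends at its second letter from $B$, and any word has at most one prefix of that form. ∎

Call these words $a^iyw$ *tests*. A test starts with $a$, and it does not start with a hit because $0<i<n-1$. So no test is a prefix of either counterexample or, by Lemmas 3.2 and 3.3, of a search query. Each test is thus a prefix of *its own output query, made outside the searches*.

**Theorem 3.6.** *Inequality (1) holds with $c_0=1/8$ for all $k\ge6$ and $m>n\ge2$.*

*Proof.* The case $m<2n$ is in Appendix A. For $m\ge2n$, count the $k$ initial one-letter queries, the tests for $j=n-2$, and the $n-1$ searches. By (4),

$$\#outp\ \ge\ k+(k-2)(n-1)(n-2)-n(n-1)+(n-1)\log(m/n).$$

Since $k-2\ge4$, the first three terms sum to at least

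$$(k-2)\Big(1+(n-1)(n-2)-\frac{n(n-1)}4\Big)=(k-2)\,\frac{n^2+(n-2)(5n-12)}8.$$

For integers $n\ge2$ we have $(n-2)(5n-12)\ge0$. Hence

$$\#outp\ \ge\ \tfrac18(k-2)n^2+(n-1)\log(m/n),$$

and (1) follows from (3). ∎

### 3.3 A Lower Bound on the Symbol Complexity of $L^\#$

For the symbol bound we stop the same run halfway, when half of the blocks are still intact.

**Theorem 3.7.** *Inequality (2) holds with $c_0=1/60$ for all $k\ge6$ and $m>n\ge2$.*

*Proof.* The cases $m<2n$ and $n\le3$ are in Appendix A. Otherwise put $j=\lfloor n/2\rfloor-1$, so that $n/5\le j\le n-3$.

By Lemmas 3.2 and 3.3, the tree is $j$-padded until (R4) is applied with basis $S_j$. Up to that moment, consider any hit in $\mathcal T$ that contains an $a$. It contains at least $n-1$ letters $a$, and hence at least

$$(n-1-j)\,t\ \ge\ nt/2\ \ge\ m/6$$

letters $x$. The last step uses $3t\ge t+2>m/n$. In particular, the hit has length at least $n+m/6$.

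*Tests.* For $h\ge1$, the word $a^hw$ of Lemma 3.5 is such a hit, so $|w|\ge m/6$. The $(k-2)j^2$ corresponding queries use at least $(k-2)mn^2/150$ symbols.

*Searches.* In the $j$ searches with bases $S_0,\dots,S_{j-1}$, the word $\sigma\eta$ always starts with such a hit. By Lemma 3.4, every query of these searches has length at least $m/12$. By (4), they use at least $\frac{mn}{60}(\log(m/n)-n)$ symbols.

We add the two counts. Since $\frac1{60}\le\frac{k-2}{240}$ and $\frac1{150}-\frac1{240}=\frac1{400}$, we obtain

$$\#inp\_symb\ \ge\ \frac{(k-2)mn^2}{400}+\frac{mn}{60}\log\frac mn.\tag{5}$$

Together with (3), this implies (2). ∎

## 4 Conclusion and Future Work

Both lower bounds follow from one observation: a search cannot delete padding beyond the first wrong transition of its hypothesis. The construction in [3] takes $k$ even and $n+1$ a power of two, and it uses a sparse set of counterexample lengths. None of these restrictions is needed here. For $n\ge4$ and $m\ge2n$, the counts hold for every execution, whichever witnesses and rule order the learner chooses. We did not optimise the constants. Ours is larger than the one named in [3] for (1) and smaller for (2).

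Since $n\log n\in\mathcal O(n^2)$, the counts in Section 3 match the upper bounds of [7] up to constant factors. They concern strategic $L^\#$ only. It would be interesting to know whether the same invariant applies to other learners that reuse counterexamples.

## References

1. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.
2. J. L. Balcázar, J. Díaz, R. Gavaldà and O. Watanabe. Algorithms for learning finite automata from queries: A unified view. In *Advances in Algorithms, Languages, and Complexity*, pages 53–72, 1997.
3. L. Kruger. *How to Handle Long Counterexamples: Heuristics, Optimizations and Asymptotic Lower Bounds for $L^\#$*. Master's thesis, Radboud University Nijmegen, 2023.
4. L. Kruger, B. Garhewal and F. Vaandrager. Lower bounds for active automata learning. In *ICGI 2023*, PMLR 217:157–180, 2023.
5. E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, pages 129–153, 1956.
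6. R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. In *STOC 1989*, pages 411–420.
7. F. Vaandrager, B. Garhewal, J. Rot and T. Wißmann. A new approach for active automata learning based on apartness. In *TACAS 2022*, pages 223–243. arXiv:2107.05419.

## A Omitted Proofs

Both boundary cases use the target and the first counterexample of Section 3.1.

### Theorems 3.6 and 3.7 for $n<m<2n$

Here $\log(m/n-1)<0$, so it suffices to reach the first terms of (1) and (2).

The proof of Lemma 3.2 does not use $t$, so $b$ still enters the basis first. From then on the basis is always some $S_j$, because it is prefix-closed and its nodes have distinct states. Suppose that $j<n-2$. If $[a^{j+1}]=\varepsilon$, then $a^{j+1}b$ refutes the hypothesis. Otherwise no $a$-transition of the hypothesis enters $\varepsilon$, and $a^{n-1}b$ refutes it. The teacher uses these words, of length at most $n$, in place of $z$.

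The run ends with basis $S_{n-2}$. Lemma 3.5, which does not depend on the teacher, gives $(k-2)(n-1)(n-2)$ tests. None is a prefix of a counterexample, so each has its own output query. With the $k$ initial queries, this gives at least $(k-2)(n^2-3n+3)\ge(k-2)n^2/4$ queries, which proves (1).

A test $a^iyw$ has length at least $i+2$. For $n\ge3$, the average length of the tests therefore exceeds $n/2>m/4$. Since $(n-1)(n-2)\ge2n^2/9$, their queries use at least $(k-2)mn^2/18$ symbols, which proves (2). For $n=2$ we have $m=3$, and the $k$ initial symbols suffice. ∎

### Theorem 3.7 for $n\in\{2,3\}$ and $m\ge2n$

In the first search, $\sigma$ always has the form $bx^i$, since a word in $x^*$ is not a conflict. Its only witness is $x^{m-2-i}b$. Each query therefore has length $m-|\sigma_1|\ge m/2$, and the last one is $x^{m-2}b$. By Lemma 3.4 there are at least $\log(m/n)-1$ such queries.

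Once $b$ is in the basis, $x^{m-2}b$ is a witness of $\varepsilon\mathbin\#b$. Consider an execution that next applies (R3) with this witness to the $k-2$ leaves in $I\setminus\{b,x\}$. It uses at least

$$(k-2)m+\frac m2\Big(\log\frac mn-1\Big)\ \ge\ \frac{(k-2)m}2+\frac m2\log\frac mn$$

symbols. For $n\le3$ this implies (5), and hence (2). ∎
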